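# BLAND'S RULE CAN REQUIRE EXPONENTIALLY MANY PIVOT STEPS FOR ALMOST EVERY CHOICE OF THE INEQUALITY SIGNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adler, Karp and Shamir bounded the expected number of pivots of Bland's rule, and of all Constraint-By-Constraint Simplex variants, when the directions of the inequalities of a linear program are chosen at random. Their bounds are exponential in one dimension of the problem. For one parametric variant the bound was soon reduced to a quadratic. We show that no polynomial bound holds for Bland's rule.

For all $m$ and $d$ we construct a nondegenerate $m\times d$ linear program with the following property. Let $\Delta=\min(m,d)$. For all but a fraction $e^{-\Omega(\Delta)}$ of the $2^{m+d}$ ways to direct its inequalities, the "Big M" method with Bland's rule (slack variables numbered first, $M$ sufficiently large) performs at least $2^{\Delta/100}$ pivots. The same holds for the Constraint-By-Constraint algorithm with Bland's rule and, after rescaling, with Dantzig's rule. For even $m=d$, and with the sign of the objective also random, Phase II alone has exponential expected length under these rules after any Phase I that ignores the objective.

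## 1. Introduction

In the sign invariant model of linear programming an adversary chooses the hyperplanes and the objective, and a fair coin chooses the feasible side of each hyperplane. Adler, Karp and Shamir [AKS1] used this model to analyze a whole family of Simplex variants on programs with $m$ matrix constraints and $d$ nonnegative variables. Their Constraint-By-Constraint (CBC) algorithm averages at most $2^{d+1}$ pivots, whichever primal pivoting rule it uses. They also found that Bland's rule [Bl] with the "Big M" initialization belongs to their family after dualization, and deduced that it averages $O(2^{5m})$ pivots.

One member of the family, a parametric algorithm with a lexicographic start, turned out to average only $O(\min(m,d)^2)$ pivots [AKS2], [AM], [T]. For Phase II alone, parametric paths have linear average length [A], [H]. The polynomial bounds of smoothed analysis [ST], [BH] also concern parametric algorithms.

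This leaves a question about the rest of the family. *Do random signs make Bland's rule fast as well, or is its exponential bound the truth?*

The worst-case examples of Klee and Minty [KM] and of Avis and Chvátal [AC] do not decide this. A deformed $d$-cube survives the coin tosses with probability $4^{-d}$, so its $2^d$ vertices contribute almost nothing to the average. Lower bounds for Bland's rule with a random numbering [FHZ] keep the polyhedron fixed, whereas here the polyhedron changes with the signs. We know of no published superpolynomial lower bound for the average of Bland's rule in this model.

We show that the exponential behavior is real, and that it is not caused by rare instances. Write $\Delta=\min(m,d)$ and number the slack variables first. We give a sign invariant model in which the CBC algorithm with Bland's rule performs at least $2^{\Delta/100}$ pivots with probability $1-e^{-\Omega(\Delta)}$. One rescaling of the data extends this to Dantzig's rule (Theorem 1). Another extends it to the "Big M" method with Bland's rule (Theorem 2). Thus the two bounds of [AKS1] quoted above are correct up to the constant in the exponent, for $m\ge d$ and for $d\ge m$ respectively. Theorem 3 shows, for even $m=d$, that no Phase I which ignores the objective can make the average polynomial.

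The construction uses a matrix in which every minor has the sign of its diagonal term. Such matrices realize the oriented matroids of Lawrence and Weinberg [LW]; see also [AGK]. Our partition of the columns into runs is essentially the "top travel" of Ramírez Alfonsín [R]. The way in which a path doubles its length is that of [KM]; see also [AZ]. The new point is that, for a suitable pattern of signs, almost every choice of directions creates linearly many places where doubling occurs, and that Bland's rule is forced through them. These places differ from one choice to another.

## 2. Preliminaries

We consider the program

$$(P)\qquad \min c^Tx\quad\text{s.t.}\quad Ax\ge b,\ \ x\ge 0,\qquad A\in R^{m\times d},$$

and put $n:=m+d$ and $\Delta:=\min(m,d)$. The *slacks* are $z_i:=A_ix-b_i$ for $i\le m$, and the *structural variables* are $z_{m+j}:=x_j$. A *basis* is the set of indices of the $m$ basic variables. The $k$-th smallest index in a basis has *rank* $k$.

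Among the nonbasic variables with negative reduced cost, *Bland's rule* enters the one of least index, and *Dantzig's rule* enters the one whose reduced cost is most negative. Numbering the slacks first makes Bland's rule optimize over $x_1,\dots,x_t$ before it enters $x_{t+1}$. This is the property used in [AKS1, Section 12].

A distribution of $(A,b,c)$ is *Extended Sign Invariant* (ESI) if it is unchanged by negating any rows of $[A,b]$ and any columns of $\begin{bmatrix}c^T\\ A\end{bmatrix}$. These operations amount to reversing any of the $n$ inequalities. ESI is the strongest of the sign invariance assumptions of [AKS1], so an ESI example serves for the weaker assumptions too.

We use the version of the CBC algorithm which ends a stage as soon as the new constraint holds.

**The CBC Algorithm:**

*Stage 0:* Set $x=0$, with all slacks basic.

*Stage $N$ $(1\le N\le m)$:* If $z_N\ge0$, do nothing. Otherwise the stage is *active*. Minimize $-z_N$ by primal pivots, keeping $z_1,\dots,z_{N-1}$ and $x$ nonnegative. The slacks $z_{N+1},\dots,z_m$ stay basic and are ignored in the ratio test. The stage ends when $z_N$ reaches zero and leaves the basis. If before that no variable can enter, stop: $(P)$ is infeasible.

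*Last stage:* Minimize $c^Tx$ by primal pivots. It is convenient to give this stage the number $N=n+1$.

We shall use Buck's formulas [Bu]: $s$ hyperplanes in general position in $R^d$ form $\sum_{i\le d}\binom si$ cells, of which $\binom{s-1}{d}$ are bounded. All our tail estimates are instances of Hoeffding's inequality for binomial variables.

## 3. The Probabilistic Model

Let $\tau,\sigma_1,\sigma_2,\dots$ be independent fair signs. For $k,i\ge1$ define

$$\varepsilon_{k,i}:=\sigma_i\,(-1)^{\,i\lfloor (k-1)/2\rfloor},$$

and then multiply row $k=m+1$ by $\tau$. Fix positive *weights* $w_1,\dots,w_n$, and let $w_{n+1}:=1$ and $T:=2(m+1)$. Let $H$ be the $(m+1)\times(n+1)$ matrix with entries

$$h_{k,i}:=\varepsilon_{k,i}\,w_i\,T^{ki}.$$

Our program is

$$L(w):\qquad \min\sum_{i=1}^n h_{m+1,i}z_i\quad\text{s.t.}\quad \sum_{i=1}^n h_{k,i}z_i+h_{k,n+1}=0\ \ (k=1,\dots,m),\quad z\ge0 .$$

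By Lemma A in the Appendix, no minor of $H$ vanishes. Solving the equations for $z_1,\dots,z_m$ therefore puts $L(w)$ in the form $(P)$. Every $m$ indices form a basis, and in every basis the basic values, the dictionary coefficients and the nonbasic reduced costs are nonzero. In particular the CBC algorithm meets no ties in a ratio test.

Negating $\sigma_i$ for $i\le m$ negates row $i$ of $[A,b]$ and changes nothing else. Negating $\sigma_{m+j}$ negates $c_j$ and column $j$ of $A$. Hence the model is ESI.

All pivot choices below are decided by finitely many strict inequalities. The magnitudes $|h_{k,i}|$ may therefore be perturbed to generic values without changing any pivot. The regularity conditions of [AKS1] and [AKS2] then hold as well.

Put $\delta_k(i):=\varepsilon_{k,i}\varepsilon_{k,i+1}=\sigma_i\sigma_{i+1}(-1)^{\lfloor (k-1)/2\rfloor}$. The sign pattern was chosen so that

$$\delta_{k+1}(i)=\delta_k(i)\ \text{ for odd }k,\qquad \delta_{k+1}(i)=-\delta_k(i)\ \text{ for even }k. \tag{1}$$

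Call $j_1<\dots<j_s$ a *chain* if $\varepsilon_{k,j_k}=-\varepsilon_{k,j_{k+1}}$ for all $k<s$. The greedy chain is defined by $g_1:=1$ and

$$g_{k+1}:=\min\{i>g_k:\ \varepsilon_{k,i}=-\varepsilon_{k,g_k}\}.$$

The $k$-th *run* is $R_k:=\{g_k,\dots,g_{k+1}-1\}$. Row $k$ has constant sign on $R_k$. Let $K(j)$ be the number of the run which contains $j$.

The products $\sigma_i\sigma_{i+1}$ are independent fair signs, and the greedy chain inspects each of them once. So the lengths of the runs are independent, with $\Pr[|R_k|=l]=2^{-l}$. Likewise $K(j)-1$ is binomial with parameters $j-1$ and $1/2$.

## 4. Bases and Reduced Costs

In this section and the next the signs are fixed. A *state* consists of a stage $N$, either active or last, and a basis which satisfies the sign conditions of that stage. All indices $j$ considered in a state satisfy $j<N$. We write $[1,j]$ for $\{1,\dots,j\}$, and $k_j$ for the number of basic indices in $[1,j]$.

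A basic solution extended by $v_{n+1}=1$ is a vector $v$ with $m+1$ nonzero entries, annihilated by the first $m$ rows of $H$. So is an edge direction extended by $v_{n+1}=0$. Lemma B(a) gives:

**(S1)** The first $s$ nonzero entries of such a vector have the same sign if and only if their indices form a chain. In particular, in any state the basic indices below $N$ form a chain.

The reduced costs are the entries of a row vector $y^TH$. In the last stage $y_{m+1}=1$ and $y^TH$ vanishes on the basis. In an active stage $y$ involves only the first $m$ rows, and $y^TH$ equals $1$ in column $N$ and vanishes on the rest of the basis. Let $\beta_j$ be the sign of $y_{k_j+1}$. Lemma B(b) gives:

**(S2)** If $j$ is nonbasic, then $\beta_{j-1}=\beta_j$ and the reduced cost of $z_j$ has the sign $\beta_j\,\varepsilon_{k_j+1,j}$. If $j$ is basic of rank $k$, then $\beta_{j-1}=-\varepsilon_{k,j}\,\varepsilon_{k+1,j}\,\beta_j$.

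**(S3)** In the last stage $\beta_n=+1$. In an active stage $\beta_{N-1}=\varepsilon_{r,N}$, where $r$ is the rank of $N$.

Since a basis has $m$ elements, ranks can be counted from either end. The recursion (S2) therefore has two consequences.

**(L1)** Within a stage, $\beta_j$ and the signs of the reduced costs at the indices strictly between $j$ and $N$ are determined by the basic indices above $j$.

**(L2)** The signs of the reduced costs in $[1,j]$ equal $\beta_j$ times signs which are determined by the basic indices in $[1,j]$ and do not depend on the stage.

We call $[1,j]$ *settled* if all its nonbasic variables have positive reduced cost, and *reversed* if they all have negative reduced cost. Whenever Bland's rule enters a variable above $j$, the set $[1,j]$ is settled. We call the index $j$ *full* if $k_j=K(j)$.

**Lemma 1:** Every chain satisfies $j_k\ge g_k$ for all $k$. Hence $k_j\le K(j)$ in every state. If $j$ is full and a variable of $[1,j]$ enters, then a variable of $[1,j]$ leaves.

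**Proof:** Clearly $j_1\ge g_1$. If $j_k\ge g_k$ and $j_{k+1}<g_{k+1}$, then $j_k$ and $j_{k+1}$ both lie in $R_k$, where row $k$ has constant sign. This is impossible in a chain, and the first two claims follow.

Suppose no variable of $[1,j]$ leaves. Then the new basic solution, or the direction of the ray if the step is unbounded, has $K(j)+1$ nonzero entries in $[1,j]$, all positive. By (S1) their indices form a chain, which is too long. ∎

**Lemma 2:** If $[1,j]$ is settled or reversed, then $k_j\ge K(j)-1$.

**Proof:** Let $k=k_j$. Let $u$ be a nonzero combination of the first $k+1$ rows of $H$ which vanishes on the $k$ basic columns in $[1,j]$. By Lemma B(b), the signs of $u$ on the other columns of $[1,j]$ obey the recursion (S2). They therefore agree with the signs of the reduced costs up to a common factor. So these entries of $u$ are nonzero and have one sign.

If $K(j)\ge k+2$, the chain $g_1,\dots,g_{k+2}$ lies in $[1,j]$. By Lemma B(a), a positive combination of its columns vanishes in the first $k+1$ rows. The same combination of the entries of $u$ is then zero. But at least two of these entries are nonzero, and no two have opposite signs. ∎

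**Lemma 3:** Let $K\ge3$ be odd and let $R_K=\{a\}$. If $[1,a+1]$ is settled or reversed, then $a-1$ is full.

**Proof:** Otherwise $k_{a-1}\le K-2$, while $k_{a+1}\ge K$ by Lemma 2. So $a$ and $a+1$ are basic with ranks $K-1$ and $K$, and (S1) requires $\delta_{K-1}(a)=-1$. But $\delta_K(a)=-1$, since $R_K$ ends at $a$. As $K-1$ is even, (1) gives $\delta_{K-1}(a)=+1$. ∎

## 5. Switches and Walls

Two patterns of run lengths govern the behavior of Bland's rule.

- A *switch* is an even $K$ with $|R_K|=2$ and $|R_{K+1}|=1$. It *lies in* $[1,j]$ if $g_{K+2}\le j$.
- A *wall* is an odd $K\ge3$ with $|R_K|=|R_{K+1}|=1$.

The even numbers are switches independently, each with probability $1/8$. The odd numbers $K\ge3$ are walls independently, each with probability $1/4$. Every switch doubles the length of the path.

**Lemma 4:** Suppose that in some state $[1,j]$ is reversed, and that $t$ switches lie in $[1,j]$. Then Bland's rule performs at least $2^t-1$ further pivots in that stage.

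**Proof:** Let $K_1<K_2<\dots$ be the switches, and let $e_t$ be the last index of $R_{K_t}$. Say that a pivot is *inside* a set if both the entering and the leaving index belong to it. We prove the following by induction on $t\ge1$.

$(*)$ If $[1,e_t]$ is reversed and $e_t$ is full, then at least $2^t-1$ consecutive pivots inside $[1,e_t]$ follow.

This suffices, because under the hypothesis of the lemma $e_t$ is full, by Lemma 3 with $a=e_t+1$.

Write $K=K_t$ and $R_K=\{g,g+1\}$. We first observe:

$(**)$ If $[1,g-1]$ is reversed and $g-1$ is full, then at least $2^{t-1}-1$ consecutive pivots inside $[1,g-1]$ follow.

For $t=1$ there is nothing to prove. For $t>1$ we have $e:=e_{t-1}\le g-2$, and by induction it is enough to show that $e$ is full. If $e\le g-3$, this is Lemma 3. If $e=g-2$, then $k_e\ge k_{g-1}-1=K(g-1)-1=K(e)$.

Now consider any state in which $g+1$ is full. By Lemma 1 the basic index of rank $K$ is $g$ or $g+1$. The two are not both basic, since they would have ranks $K-1$ and $K$, whereas $\delta_{K-1}(g)=\delta_K(g)=+1$ by (1). So exactly one of them is basic, say $p$, and $g-1$ is full. Call the other one $q$. By (S2),

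$$\beta_{g-1}=-\varepsilon_{K,p}\,\varepsilon_{K+1,p}\,\beta_{g+1}. \tag{2}$$

Start from a state as in $(*)$. By Lemma 1, Bland's rule pivots inside $[1,g-1]$ until this set is settled. By $(**)$ this takes at least $2^{t-1}-1$ pivots. By (L1) the reduced cost of $z_q$ is still negative, so $q$ enters next. By Lemma 1 the index $g+1$ remains full, so it is $p$ that leaves.

This pivot does not change $\beta_{g+1}$, by (L1). It multiplies the right side of (2) by $\delta_K(g)\delta_{K+1}(g)$, which is $-1$ because $K$ is even. By (L2), the set $[1,g-1]$ passes from settled to reversed. By $(**)$ at least $2^{t-1}-1$ more pivots inside it follow. The total is at least $2^t-1$. ∎

A wall protects the variables below it from pivots which start above it.

**Lemma 5:** Let $K$ be a wall and let $a=g_K$. Consider a state with $N>a+2$ in which $a-1$ is full. If Bland's rule enters an index $i\ge a$, then no index below $a$ leaves.

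**Proof:** We have $\delta_K(a)=\delta_{K+1}(a+1)=-1$, so (1) gives $\delta_{K-1}(a)=\delta_{K-1}(a+1)=+1$. Thus row $K-1$ has constant sign on $I:=\{a,a+1,a+2\}$, and this sign is opposite to its sign on $R_{K-1}$. Let $B$ be the current basis, and suppose that an index below $a$ leaves.

*Case 1: $B\cup\{i\}$ has at least two elements in $I$.* The first two have ranks $K-1$ and $K$ in the new basis. They have the same sign in row $K-1$, contrary to (S1).

*Case 2: $B\cup\{i\}$ has at most one element in $I$.* If $i>a+2$, then $[1,a+2]$ is settled. Lemma 2 then gives $k_{a+2}\ge K+1$, which puts two elements of $B$ in $I$. So $i\in I$, and $B$ does not meet $I$.

Let $j_1<\dots<j_{K-1}$ be the basic indices below $a$. By Lemma 1, $j_{K-1}\in R_{K-1}$, so $j_1,\dots,j_{K-1},i$ is a chain. These are the first $K$ indices in the support of the edge direction. By (S1) all the corresponding variables increase together with $z_i$, so none of them leaves. ∎

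## 6. Analysis of the CBC Algorithm

It remains to show that a set $[1,j]$ containing many switches does become reversed. We may assume that $\Delta$ is large. The argument holds for any fixed values of $\tau$ and $\sigma_{n+1}$.

Put $N_1:=\lceil0.86\Delta\rceil$ and $N_2:=\lfloor0.9\Delta\rfloor$. By Buck's formula, the sign constraints and the first $N_2$ matrix constraints are inconsistent with probability

$$2^{-(d+N_2)}\sum_{i>d}\binom{d+N_2}{i}=e^{-\Omega(d)},$$

since $N_2\le0.9d$. Outside this event the algorithm completes stage $N_2$.

Let $G$ be the event that the following three conditions hold:

(a) $K(\lfloor0.41\Delta\rfloor)\ge0.202\Delta$ and $K(N_1)\le0.44\Delta$;

(b) at least $\Delta/100+1$ of the even numbers $K\le0.18\Delta$ are switches;

(c) there is a wall between $0.19\Delta$ and $0.2\Delta$.

The expected number of switches in (b) is $0.01125\Delta-O(1)$, so $G$ has probability $1-e^{-\Omega(\Delta)}$. The event $G$ is determined by $\sigma_1,\dots,\sigma_{N_1}$. When it holds, let $K$ be the first wall in (c) and put $a:=g_K$. Then $a+2\le0.41\Delta$, and all the switches in (b) lie in $[1,a-1]$.

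Call a state with $N>a+2$ in which $[1,a-1]$ is reversed a *reversal*. By Lemma 4, a single reversal costs at least $2^{\Delta/100}$ pivots.

**The basis below the wall becomes fixed.** Assume that $G$ holds and that stage $N_1$ is completed. At the end of stage $N$, the number of basic structural variables equals the number of nonbasic slacks. By (S1) and Lemma 1 this number is between $N-K(N)$ and $N$. It is thus at most $0.41\Delta$ after stage $a+2$, and at least $0.42\Delta$ after stage $N_1$.

So a structural variable enters during some stage $N$ with $a+2<N\le N_1$. At that moment $[1,a+1]$ is settled, and $a-1$ is full by Lemma 3.

From then on, as long as $[1,a-1]$ is settled, the entering index is at least $a$. By Lemma 5 so is the leaving index, and the basic indices in $[1,a-1]$ do not change. By (L2), one value of $\beta_{a-1}$ keeps this set settled and the other produces a reversal. This also applies when a new active stage begins.

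**Both values of $\beta_{a-1}$ are likely.** Let $N_1\le N\le N_2-3$, and condition on all the signs except $\sigma_{N+1},\dots,\sigma_m$. This determines $G$ and the pivots of the first $N$ stages. Suppose that $G$ holds and that stage $N$ has been completed without a reversal.

The slacks $z_{N+1},z_{N+2},z_{N+3}$ are basic with consecutive ranks. Negating $\sigma_i$ negates the slack $z_i$, so their current signs are independent and fair. Choose $p\in\{N+1,N+2\}$ so that its rank $r$ is even. Let $E_0$ be the event that the next active stage is $p$, and $E_1$ the event that it is $p+1$. Each has probability at least $1/8$.

Let $\hat\varepsilon$ and $\hat\delta$ refer to the choice of signs which makes all three slacks positive. By (S1) we have $\hat\delta_r(p)=-1$, and so $\hat\delta_{r+1}(p)=+1$ by (1).

In $E_0$, column $p$ is the first column to differ from $\hat\varepsilon$. By (S3), stage $p$ begins with

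$$\beta_{p-1}=-\hat\varepsilon_{r,p}.$$

In $E_1$, column $p+1$ is the first to differ. Stage $p+1$ begins with $\beta_p=-\hat\varepsilon_{r+1,p+1}$, and (S2) gives

$$\beta_{p-1}=\hat\varepsilon_{r,p}\,\hat\delta_{r+1}(p)=+\hat\varepsilon_{r,p}.$$

The basis and the columns below $p$ are the same in both events. By (S2) the two events give opposite values of $\beta_{a-1}$, so one of them produces a reversal.

Apply this argument at $N=N_1,N_1+3,N_1+6,\dots$. The probability that $G$ holds and stage $N_2$ is completed without a reversal is at most $(7/8)^{\lfloor(N_2-N_1)/3\rfloor}=e^{-\Omega(\Delta)}$.

**Dantzig's rule.** So far the weights were arbitrary. They multiply the reduced cost of $z_i$ by $w_i$, up to a positive factor common to all $i$. Take $w_i=W^{-i}$ for $i\le n$. There are finitely many states and choices of signs, and all nonbasic reduced costs are nonzero. So for large $W$ the most negative reduced cost is always the negative one of least index, and the two rules coincide. (This use of scaling is standard.) We have proved:

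**Theorem 1:** There are absolute constants $C,\gamma>0$ with the following property. For all $m,d$ and all positive weights, the CBC algorithm with Bland's rule, slacks numbered first, performs at least $2^{\Delta/100}$ pivots on $L(w)$ with probability at least $1-Ce^{-\gamma\Delta}$. The same holds for Dantzig's rule if $w_i=W^{-i}$ for $i\le n$ and $W$ is sufficiently large.

By [AKS1, Theorem 6], every CBC algorithm averages at most $2^{d+1}$ pivots in every nondegenerate ESI model. Hence:

**Corollary 1:** Let $m\ge d$. The supremum, over nondegenerate ESI models, of the expected number of pivots of the CBC algorithm with either of these rules is $2^{\Theta(d)}$.

## 7. Analysis of the "Big M" Method

The algorithm of [AKS1, Theorem 13] applies Bland's rule to

$$\min Mx_0+c^Tx\quad\text{s.t.}\quad s:=x_0e+Ax-b\ge0,\quad x_0\ge0,\quad x\ge0,$$

where $e=(1,\dots,1)^T$. The variables are ordered $x_0,s_1,\dots,s_m,x_1,\dots,x_d$. It starts at $x=0$ with the least feasible value of $x_0$.

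We show that for suitable weights it performs the same pivots as the CBC algorithm. The idea that a lexicographic covering vector imposes the constraints one at a time was used by Megiddo [Me] for the Self-Dual method.

Let $z$ denote the variables for unit weights. Take $w_i=W^i$ for $i\le m$ and $w_i=1$ otherwise. Then

$$s_i=x_0+W^{-i}z_i\qquad(i\le m). \tag{3}$$

To a state of the CBC algorithm in an active stage $N$, with nonbasic set $J$, we associate the "Big M" basis whose nonbasic set is $J\cup\{N\}$. For large $W$ the smallest of the $s_i$ at $x=0$ is the one with the least index for which $z_i<0$. So the two algorithms start in associated bases. (If there is no such index, both start with the last stage.)

Suppose they are in associated bases. Put $\xi:=W^Nx_0$ and regard all variables as affine functions of $(x,\xi)$. As $W\to\infty$,

$$W^is_i\to z_i\ \ (i<N),\qquad W^Ns_N=z_N+\xi,\qquad W^Ns_i\to\xi\ \ (N<i\le m).$$

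The functions $z_i$ $(i\in J)$ and $z_N+\xi$ form a coordinate system, so the rescaled dictionary converges. In the limit the basic slacks below $N$ and the basic structural variables have their CBC rows. The row of $\xi$ is $\xi=(z_N+\xi)-z_N$, with $z_N$ expanded in the variables of $J$.

All the coefficients in this row are nonzero, so for large $M$ they determine the signs of the reduced costs. Therefore $s_N$ has positive reduced cost, and the variables of $J$ have reduced costs of the same signs as in the CBC algorithm. Both algorithms enter the same index, or both stop.

In the limiting ratio test, $x_0,s_{N+1},\dots,s_m$ all reach zero when $z_N$ does. The CBC ratio test has no ties, so there are two cases.

*Case 1: the CBC algorithm removes a variable other than $z_N$.* For large $W$ the "Big M" method removes the same index, and the new bases are associated.

*Case 2: the CBC algorithm removes $z_N$.* The "Big M" method removes whichever of $x_0,s_{N+1},\dots,s_m$ is smallest at the end of the step. There $x$ is close to the new CBC vertex, at which $z_{N+1},\dots,z_m$ are nonzero. Let $N'>N$ be the least index of a slack which is negative at that vertex. By (3) the unique smallest variable is $s_{N'}$. Since $N'$ is the next active stage, the new bases are associated. If there is no such $N'$, then $x_0$ leaves. For large $M$ it never returns, and both algorithms carry out the last stage.

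There are finitely many states and choices of signs. So one value of $W$, and then every sufficiently large $M$, serves for all of them. Theorem 1 now yields:

**Theorem 2:** Let $w_i=W^i$ for $i\le m$ and $w_i=1$ otherwise, with $W$ sufficiently large. For all sufficiently large $M$, the "Big M" method with Bland's rule, in the order above, performs at least $2^{\Delta/100}$ pivots on $L(w)$ with probability at least $1-Ce^{-\gamma\Delta}$.

Together with the bound $O(2^{5m})$ of [AKS1, Theorem 13] this gives:

**Corollary 2:** Let $d\ge m$. The supremum of the expected number of pivots of this method, over ESI models satisfying the regularity condition of [AKS1], is $2^{\Theta(m)}$.

## 8. Analysis of Phase II

The long paths found so far occur before feasibility is reached. We now show that Phase II contains such paths too.

Let $m=d$ be even. In this section the numbering of the variables may be any fixed one. We let column $i$ of $H$ represent the variable numbered $i$, and solve the equations for whichever $m$ variables are to be the slacks. The model is still ESI, and the last stage is unaffected.

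With probability $1-e^{-\Omega(d)}$ we have $K(n-2)\ge0.99d$, and at least $d/17+1$ of the even numbers up to $0.98d$ are switches. By Lemma 4, any state in which $[1,n-2]$ is reversed is then followed by at least $2^{d/17}$ pivots.

By Buck's formula, the feasible set is a nonempty polytope with probability $\binom{n-1}{d}2^{-n}=\Theta(d^{-1/2})$. At the vertex of this polytope which maximizes $c^Tx$, all of $[1,n]$ is reversed. This gives part (1) of the theorem below.

Next let Phase II start at an arbitrary feasible vertex computed from $(A,b)$ alone. This vertex is independent of $\tau$. Let $E$ be the event $R_m=\{n-1,n\}$. Counting the possible lengths of the earlier runs gives

$$\Pr[E]=\binom{n-3}{m-2}2^{-n}=\frac{m}{4(2m-1)}\binom nd2^{-n}>\frac18\binom nd2^{-n}.$$

Each basis is optimal for exactly one choice of $\sigma_1,\dots,\sigma_n$, and optimal bases are unique. So $\binom nd2^{-n}$ is the probability that an optimal solution exists.

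In the event $E$, the indices $g_1,\dots,g_m,n+1$ form a chain, so the program is feasible by (S1). The index $n$ is full in every feasible basis, so by Lemma 1 there are no rays and an optimal solution exists.

As in the proof of Lemma 4, exactly one of $n-1$ and $n$ is basic, and $n-2$ is full. For one of the two values of $\tau$, the other index has negative reduced cost at the starting vertex. Bland's rule then settles $[1,n-2]$ and exchanges $n-1$ with $n$. By (2), this exchange reverses $[1,n-2]$. We obtain:

**Theorem 3:** Let $m=d$ be even. Apply Phase II to $L(w)$ with Bland's rule for any fixed numbering, or with Dantzig's rule and the weights of Theorem 1.

(1) Given that the feasible set is a nonempty polytope, the path from the worst vertex to the optimal vertex has at least $2^{d/17}$ pivots with probability $1-e^{-\Omega(d)}$.

(2) Let the starting vertex be supplied by any Phase I which depends only on $(A,b)$. Given that an optimal solution exists, Phase II has at least $2^{d/17}$ pivots with probability at least $1/16-e^{-\Omega(d)}$. Its unconditional expected length is therefore $\Omega(2^{d/17}/\sqrt d)$.

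## 9. Summary and Discussion

The table compares the known upper bounds with our lower bounds.

| Algorithm | Expected pivots in every regular ESI model | Pivots on $L(w)$ for suitable $w$, with probability $1-e^{-\Omega(\Delta)}$ |
|---|---|---|
| Parametric CBC, lexicographic start | at most $2(\Delta+1)^2$ [AKS2] | -- |
| CBC, Bland's rule | at most $2^{d+1}$ [AKS1] | at least $2^{\Delta/100}$ |
| CBC, Dantzig's rule | at most $2^{d+1}$ [AKS1] | at least $2^{\Delta/100}$ |
| "Big M", Bland's rule | $O(2^{5m})$ [AKS1] | at least $2^{\Delta/100}$ |

*Table 1: Upper and lower bounds under sign invariance (slacks numbered first).*

The authors of [AKS1] were concerned that their bounds reflected the probabilistic model more than the Simplex method. Our results show how much the model provides. It removes the dependence on the larger dimension, but it does not give a polynomial dependence on the smaller one. The quadratic bound depends on the choice of the pivoting rule.

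Infeasibility does not make the instances easy either. When $m\ge2d$, all but an exponentially small fraction of our instances are infeasible. Bland's rule still spends exponentially many pivots before it finds this out.

The construction has limits. The entries of $H$ differ greatly in size, so it says nothing about spherically symmetric data. The data is matched to the numbering of the variables, and the proof does not cover a numbering chosen at random. Dantzig's rule and the "Big M" method call for opposite scalings, so Theorem 2 is claimed for Bland's rule only.

Finally, we have not tried to optimize the constants $1/100$ and $1/17$. The bound $2^{d+1}$ of [AKS1] counts every vertex of every subproblem. It would be interesting to know whether some arrangement forces Bland's rule to visit $(2-o(1))^d$ of them on the average.

## APPENDIX

**Lemma A:** The minor of $H$ with rows $k_1<\dots<k_s$ and columns $i_1<\dots<i_s$ is nonzero and has the sign $\prod_{t}\varepsilon_{k_t,i_t}$.

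**Proof:** We may take unit weights. The term of a permutation $\pi$ has absolute value $T^{\sum_t k_ti_{\pi(t)}}$. Undoing an inversion at adjacent positions $t,t+1$ raises the exponent by $(k_{t+1}-k_t)(i_{\pi(t)}-i_{\pi(t+1)})\ge1$. So in absolute value this term is at most $T^{-\mathrm{inv}(\pi)}$ times the diagonal term. Since $s\le T/2$,

$$\sum_\pi T^{-\mathrm{inv}(\pi)}=\prod_{t=1}^{s}\left(1+T^{-1}+\dots+T^{-(t-1)}\right)<\left(1-\frac1T\right)^{-s}\le2 .$$

Hence the diagonal term outweighs all the others together. ∎

**Lemma B:** Let $0\le s\le m$.

(a) Let $v\ne0$ be supported on columns $j_1<\dots<j_{s+1}$ and annihilated by the first $s$ rows of $H$. Then all the $v_{j_k}$ are nonzero, and

$$\operatorname{sign}(v_{j_k}v_{j_{k+1}})=-\varepsilon_{k,j_k}\,\varepsilon_{k,j_{k+1}}\qquad(k\le s).$$

(b) Let $y\ne0$ be supported on the first $s+1$ rows, and let $y^TH$ vanish on columns $j_1<\dots<j_s$. Then $y_1,\dots,y_{s+1}$ are nonzero, and

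$$\operatorname{sign}(y_ky_{k+1})=-\varepsilon_{k,j_k}\,\varepsilon_{k+1,j_k}\qquad(k\le s).$$

If $i$ is any other column, and exactly $k$ of the $j_t$ are smaller than $i$, then $(y^TH)_i$ has the sign of $y_{k+1}\varepsilon_{k+1,i}$.

**Proof:** (a) By Cramer's rule, $v_{j_k}$ is a common nonzero multiple of $(-1)^k$ times the minor which omits column $j_k$. The diagonals of the minors for $k$ and $k+1$ differ only in row $k$, where one uses column $j_{k+1}$ and the other uses $j_k$. Now apply Lemma A.

(b) Up to a common nonzero factor, $y_k=(-1)^kD_k$, where $D_k$ is the minor on the columns $j_1,\dots,j_s$ which omits row $k$ from the first $s+1$ rows. The first formula follows as in (a).

Let $D$ be the minor on the first $s+1$ rows and the columns $\{j_1,\dots,j_s,i\}$ in increasing order. Expanding $D$ along column $i$, which is in position $k+1$, gives $(y^TH)_i=(-1)^{k+1}D$. By Lemma A, $D$ has the sign of $\varepsilon_{k+1,i}D_{k+1}$. ∎
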